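# Short proofs of two facet theorems for the capacitated vehicle routing problem

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Harche gave sufficient conditions for capacity inequalities, and for path inequalities with the depot in a pole, to induce facets of the capacitated vehicle routing polytope on a complete graph. Their proofs first obtain facets of a graphical relaxation and then transfer them to the polytope. We prove both theorems directly with one operation, the reversal of a segment of a route. In each case we assume that any three clients can be placed in the distinguished set of a tight partition of the clients. For the capacity inequality of a set that contains at least two clients but not all of them, this is the original hypothesis. For path inequalities it follows from the original hypothesis, and the proof also covers wheelbarrow inequalities with the depot in the nonempty pole.

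*Key words:* Vehicle routing, polyhedron, facet, path inequality, segment reversal.

## 1. Introduction

In the capacitated vehicle routing problem, $k$ identical vehicles leave a depot to serve clients with known demands. Cutting plane algorithms for this problem rely on strong valid inequalities, several of which originate in the traveling salesman problem (TSP); see [8]. Cornuéjols and Harche [4] proved two main facet theorems for the associated polytope: their Theorem 2.11 on capacity inequalities, and their Theorem 3.3 on the path inequalities of Cornuéjols, Fonlupt and Naddef [3]. We give short, self-contained proofs of both. The other inequalities of [4], and its results on the graphical relaxation, are not treated here.

The only earlier proofs of these two theorems that we know are those in [4]. They adapt a method of Naddef and Rinaldi [10], who used it for the path inequalities of the TSP [11]. One first shows that the inequality induces a facet of the graphical relaxation. One then verifies a connectivity condition at every node by constructing almost simple tours. Finally, one checks that every tour used in the first stage can be shortcut in a permitted way. Another approach to TSP facets is through lifting theorems, as in Grötschel and Padberg [7] and Queyranne and Wang [13]. The proofs below use no relaxation, no lifting and no earlier polyhedral result. Each equation between coefficients comes from two tours that differ in the order of one segment of one route.

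The ingredients are classical. Eliminating the depot edges is the projection used by Queyranne and Wang [13] for the TSP, and by Araque, Kudva, Morin and Pekny [1] for routing with identical clients. The resulting coefficients are, up to a factor of two, the savings of Clarke and Wright [2]. Segment reversal is the 2-opt move of Croes [5], and reversal of an initial segment is the rotation of Pósa [12]. Our validity proof is a form of the usual parity argument for nested handles and teeth; see Fleischmann [6] and Naddef and Pochet [9]. Our contribution is to show that reversals in two orderings of a route settle the capacity theorem, and that three orderings settle the path theorem.

We use the following notation. The graph $G=(V,E)$ is complete, $v_0\in V$ is the depot, and $N=V\setminus\{v_0\}$ is the set of $n$ clients. Clients have positive demands, and each vehicle has capacity $C$. For $W\subseteq V$, the sets $E(W)$ and $\delta(W)$ consist of the edges with two ends and with exactly one end in $W$, respectively. We write $x(F)=\sum_{e\in F}x_e$.

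A *route* is a nonempty sequence of distinct clients of total demand at most $C$, traveled from the depot and back to it. A *tour* (a simple $k$-tour in [4]) consists of $k$ routes that together contain every client exactly once. Its vector $x\in\mathbb R^E$ records how often each edge is used. The polytope CVRP is the convex hull of these vectors. Every tour satisfies

$$x_{v_0u}=2-\sum_{v\in N\setminus\{u\}}x_{uv}\quad (u\in N),\qquad x(E(N))=n-k. \tag{1}$$

Section 2 sets up the method and treats capacity inequalities. Section 3 treats path inequalities, and Section 4 specializes the result to combs.

## 2. Basic properties

Let $fx\ge f_0$ be valid for CVRP. A tour is *tight* if it satisfies this inequality with equality. Define the *saving* of an edge $uv\in E(N)$ by

$$\sigma_{uv}=\tfrac12\,(f_{v_0u}+f_{v_0v}-f_{uv}).$$

Vectors of $\mathbb R^{E(N)}$ are given the value $0$ on edges at the depot. By (1), every tour satisfies

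$$fx=2\sum_{u\in N}f_{v_0u}-2\,\sigma x. \tag{2}$$

Call $c\in\mathbb R^{E(N)}$ *flat* if $cx$ has the same value on all tight tours. The flat vectors form a linear space. By (1) and (2), it contains $\sigma$ and the all-ones vector $\mathbf 1\in\mathbb R^{E(N)}$.

**Lemma 2.1.** *Suppose that some tour is tight, some tour is not, and every flat vector has the form $\lambda\sigma+\mu\mathbf 1$. Then $fx\ge f_0$ induces a facet of* CVRP, *and* $\dim\mathrm{CVRP}=|E|-|V|$.

**Proof.** Let $m=|E(N)|=|E|-|V|+1$. By (1), projecting onto $\mathbb R^{E(N)}$ preserves the dimensions of CVRP and its faces, and $\dim\mathrm{CVRP}\le m-1$. The flat vectors form the orthogonal complement of the direction space of the projected face, so this face has dimension at least $m-2$. Since it is a proper face, both bounds are attained. □

**Lemma 2.2.** *Let $c$ be flat. Let $a,u,\dots,v,l$ be consecutive nodes on a route of a tight tour, all of them clients except possibly $a$. If $\sigma_{au}+\sigma_{vl}=\sigma_{av}+\sigma_{ul}$, then*

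$$c_{au}+c_{vl}=c_{av}+c_{ul}.$$

*Otherwise some tour is not tight.*

**Proof.** Reverse the segment $u,\dots,v$. No client changes vehicle, so the result is a tour. It uses $av,ul$ in place of $au,vl$. By (2), it is tight exactly when the total saving is unchanged, and then $cx$ is unchanged too. □

We call the case $a=v_0$ a *rotation at $l$*. It reads as follows.

> If a route of a tight tour starts with $u$ and visits $l$ directly after $v$, and if $\sigma_{ul}=\sigma_{vl}$, then $c_{ul}=c_{vl}$.

We now turn to capacity inequalities. For $W\subseteq N$, let $R(W)$ be the least number of sets meeting $W$ in a partition of $N$ into $k$ sets, each of demand at most $C$. Such a partition is a *tight $k$-partition relative to $W$* if its sets are nonempty and exactly $R(W)$ of them meet $W$.

**Theorem 2.3** ([4, Theorem 2.11]). *Let $W\subseteq N$ with $2\le|W|\le|V|-2$. Suppose that any three clients lie in one set of some tight $k$-partition relative to $W$. Then $x(\delta(W))\ge2R(W)$ induces a facet of* CVRP.

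**Proof.** In any tour, at least $R(W)$ routes meet $W$, and each of them crosses $\delta(W)$ at least twice. So the inequality is valid. A tour built on a tight $k$-partition is tight whenever each route visits its clients in $W$ consecutively. The saving is $1$ on $E(W)$ and $0$ elsewhere.

Let $c$ be flat, and let $u,v,l$ be distinct clients. Choose a set $S$ of a tight $k$-partition that contains them. Let $W'$ and $U'$ list the other clients of $S$ inside and outside $W$, respectively. Order $S$ as

$$u,\,W',\,v,\,l,\,U'\quad\text{if } l\notin W,\qquad\qquad u,\,v,\,l,\,W',\,U'\quad\text{if } u,v,l\in W.$$

In both cases the clients of $W$ are consecutive and $\sigma_{ul}=\sigma_{vl}$. A rotation at $l$ gives $c_{ul}=c_{vl}$.

By the first case, $c$ is constant on the edges of $E(N)$ at any client outside $W$. Any two such clients share an edge, so $c$ is constant on $E(N)\setminus E(W)$. By the second case, $c$ is constant on $E(W)$. Hence $c=\lambda\sigma+\mu\mathbf 1$.

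Finally, take $u\in N\setminus W$ and $v,l\in W$. The order $u,v,l,W',U'$ gives a tight tour, and its rotation at $l$ is not tight because $\sigma_{ul}\ne\sigma_{vl}$. Lemma 2.1 applies. □

## 3. Path inequalities

Let $s\ge3$ be odd and let $n_1,\dots,n_s\ge2$. Partition $V$ into two *poles* $A,Z$ and nonempty *levels* $B^i_j$, for $1\le i\le s$ and $1\le j\le n_i$. We assume that $v_0\in A$. This is a *path configuration* if $Z\neq\emptyset$, and a *wheelbarrow configuration* if $Z=\emptyset$. We call the sets $P_i=B^i_1\cup\dots\cup B^i_{n_i}$ *teeth*.

Put $w_i=1/(n_i-1)$. Define the *height* $h$ to be $0$ on $A$, $1$ on $Z$, and $(j-1)w_i$ on $B^i_j$. The *path* or *wheelbarrow inequality* $fx\ge f_0$ is

$$\sum_{uv\in E}|h(u)-h(v)|\,x_{uv}+\sum_{i=1}^s w_i\,x(\delta(P_i))\ \ge\ s+1+2\sum_{i=1}^s w_i. \tag{3}$$

This is the inequality of [3, 4]. Indeed, its right-hand side is $1+\sum_i(n_i+1)/(n_i-1)$. With $B^i_0=A$ and $B^i_{n_i+1}=Z$, its coefficients are:

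- $1$ between $A$ and $Z$;
- $|j-p|\,w_i$ between $B^i_j$ and $B^i_p$, when $|j-p|\le n_i$;
- $\max\{jw_i-(p-2)w_r,\ pw_r-(j-2)w_i\}$ between levels $B^i_j$ and $B^r_p$ of different teeth.

An edge of $E(N)$ is *inner* if its ends lie in the same tooth, and *outer* otherwise. The savings of (3) are

$$\sigma_{uv}=\begin{cases}\min\{h(u),h(v)\}&\text{if $uv$ is outer,}\\ \min\{h(u),h(v)\}+w_i&\text{if }u,v\in P_i.\end{cases} \tag{4}$$

As in [4], a *tight $k$-partition* relative to the configuration is a partition of $N$ into nonempty sets $S_1,\dots,S_k$ with the following properties.

(a) Each set has demand at most $C$.

(b) Each tooth lies within one set.

(c) The set $S_1$, called the *odd set*, contains an odd number of teeth, at least three. Every other set contains an even number of teeth, and lies in $A$ if it contains none.

Our hypothesis is the analogue of that of Theorem 2.3.

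**Condition (T).** Any three clients lie in the odd set of some tight $k$-partition.

Theorem 3.3 of [4] assumes $Z\ne\emptyset$ and a Condition (C′). That condition asks for an odd set containing any three teeth and any one pole client, and for an odd set containing any two teeth and any three pole clients, repetitions being allowed. It implies (T): use its first part when all three clients lie in teeth, and its second part otherwise. The next theorem therefore contains [4, Theorem 3.3].

**Theorem 3.1.** *If $v_0\in A$ and Condition* (T) *holds, then the path or wheelbarrow inequality* (3) *induces a facet of* CVRP.

**Proof.** Claims 1 and 2 establish validity and provide tight tours. Claims 3–5 determine the flat vectors.

**Claim 1.** *Inequality* (3) *is valid.*

*Proof.* Let $x$ be a tour. Since $v_0\notin P_i$, the tour induces on $P_i$ a graph with $m_i=\frac12x(\delta(P_i))$ components. For $0<t<1$, let $H_t=\{v:h(v)>t\}$. Say that $P_i$ is *broken at $t$* if the tour has no edge in $E(P_i)\cap\delta(H_t)$.

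A tooth $P_i$ can be broken in at most $m_i-1$ of the gaps between its consecutive heights, and each gap has length $w_i$. So the number $b(t)$ of teeth broken at $t$ satisfies $\int_0^1b(t)\,dt\le\sum_i(m_i-1)w_i$.

The number $x(\delta(H_t))$ is even and at least $s-b(t)$. It is therefore at least $s+1-2b(t)$, where parity is used when $b(t)=0$. Hence

$$fx=\int_0^1x(\delta(H_t))\,dt+2\sum_i m_iw_i\ \ge\ s+1-2\sum_i(m_i-1)w_i+2\sum_i m_iw_i=f_0.$$

This proves Claim 1.

For a tooth $P$, let $P^{\uparrow}$ and $P^{\downarrow}$ denote listings of $P$ by nondecreasing and nonincreasing height. Ties may be broken in any way.

**Claim 2.** *Let $P,Q,K$ be distinct teeth in the odd set $S$ of a tight $k$-partition, and let $Z'$ list $S\cap Z$ in any order. Each of the following sequences begins a route of a tight tour:*

$$\begin{aligned}
&\text{(I)}&& P^{\downarrow}\ \big|\ Q^{\uparrow},\,Z',\,K^{\downarrow};\\
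&\text{(II)}&& P^{\uparrow},\,Z',\,Q^{\downarrow}\ \big|\ K^{\uparrow};\\
&\text{(III)}&& P^{\uparrow},\,Z'\ \big|\ Q^{\uparrow},\,K^{\downarrow}.
\end{aligned}$$

*A client of $S\cap A$ may be inserted at the bar. In* (I), *one client of $P$ or one pole client of $S$ may also be brought to the front.*

*Proof.* Call a sequence a *hill* if its heights are first nondecreasing and then nonincreasing. Each sequence above, with the permitted changes, consists of two hills.

Append the other teeth of $S$ in pairs, the first of each pair ascending and the second descending. Then append the remaining clients of $S\cap A$. For $t\ge2$, list the teeth of $S_t$ in such pairs too, with $S_t\cap Z$ in the middle of the first pair and $S_t\cap A$ at the end. Routes without teeth stay at height $0$. The other routes consist of $2+(s-3)/2=(s+1)/2$ hills in total.

Returning to height $0$ between hills cannot decrease the first sum in (3), and each hill then contributes at most $2$. So that sum is at most $s+1$. Every tooth is visited consecutively, so the second sum is $2\sum_i w_i$. By Claim 1 the tour is tight. This proves Claim 2.

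By (T), tight tours exist. A rotation of (III) at the second node of $Q^{\uparrow}$ replaces an edge of positive saving by one of saving $0$, so some tour is not tight.

Now let $c$ be flat. Each use of (I)–(III) below prescribes at most three clients or teeth. Condition (T) and property (b) supply an odd set containing them. Any of the roles $P,Q,K$ left unspecified are filled by other teeth of that set. When a client of a tooth is brought to the front of (I), that tooth plays the role of $P$.

**Claim 3.** *Let $l$ lie in a tooth $P$. Then $c_{yl}$ has the same value for all $y\in P\setminus\{l\}$ with $h(y)\ge h(l)$. If there is such a $y$, we denote this value by $g(l)$.*

*Proof.* List $P^{\downarrow}$ with $l$ last in its level, and let $v$ be the predecessor of $l$. If $y\ne v$, bring $y$ to the front of (I). By (4), $\sigma_{yl}=\sigma_{vl}$, so a rotation at $l$ gives $c_{yl}=c_{vl}$. This proves Claim 3.

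For a client $l$, let $Y(l)$ be the set of clients $y$ such that $yl$ is outer and $h(y)\ge h(l)$. It is nonempty, since it contains the top level of every tooth that does not contain $l$.

**Claim 4.** *For every client $l$, the coefficient $c_{yl}$ has the same value $\varphi(l)$ for all $y\in Y(l)$. Moreover,*

$$\varphi(l)=g(v)\qquad\text{for } v\in B^i_j,\ l\in B^i_{j+1},\ 1\le j<n_i. \tag{5}$$

*Proof.* Every client falls under one of three cases.

*Case 1: $l\in B^i_{j+1}$ with $1\le j<n_i$.* Let $v\in B^i_j$ and $y\in Y(l)$. Use (I) with $Q=P_i$, with $v$ directly before $l$, and with $y$ in front. Since $\sigma_{vl}=h(v)+w_i=h(l)=\sigma_{yl}$, a rotation gives $c_{yl}=c_{vl}=g(v)$.

*Case 2: $l\in Z$.* Given $y,y'\in Y(l)$, choose a tooth $Q$ containing neither, and a node $v\in Q$ of height $1$. Use (I) with $v$ last in $Q^{\uparrow}$, $l$ first in $Z'$, and $y$ in front. Since $\sigma_{yl}=\sigma_{vl}=1$, a rotation gives $c_{yl}=c_{vl}$. In the same way, $c_{y'l}=c_{vl}$.

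*Case 3: $h(l)=0$.* All outer edges at $l$ have saving $0$. In (I) or (II), we can place $l$ directly after the bar: insert it there if $l\in A$, and otherwise make it the first node of the tooth following the bar. Fix a node $p_i$ of height $0$ in each tooth $P_i$ that does not contain $l$.

For $i\ne j$, use (II) with $p_i$ first in $P^{\uparrow}$ and $p_j$ last in $Q^{\downarrow}$. A rotation at $l$ gives $c_{p_il}=c_{p_jl}$. For any other $y\in Y(l)$, choose $p_i$ in the tooth of $y$, or arbitrarily if $y$ lies in a pole. Use (I) with $p_i$ last in $P^{\downarrow}$ and $y$ in front. A rotation at $l$ gives $c_{yl}=c_{p_il}$. This proves Claim 4.

**Claim 5.** *The vector $c$ has the form $\lambda\sigma+\mu\mathbf 1$.*

*Proof.* If an outer edge $uv$ has ends of equal height, then $\varphi(u)=c_{uv}=\varphi(v)$. The clients of height $0$ induce a connected graph of outer edges, and so do those of height $1$. Hence $\varphi$ has a single value $\mu$ at height $0$ and a single value $\mu+\lambda$ at height $1$. Replace $c$ by the flat vector $c-\lambda\sigma-\mu\mathbf 1$. Now $\varphi$ vanishes at heights $0$ and $1$, and we must show that $c=0$.

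Fix a tooth $Q=P_i$ and write $Q^{\uparrow}=(q_1,\dots,q_r)$. In (III), the node $z$ preceding $q_1$ has height $1$ and lies outside $Q$. For $1\le t<r$, formula (4) gives

$$\sigma_{zq_1}+\sigma_{q_tq_{t+1}}=h(q_t)+w_i=\sigma_{zq_t}+\sigma_{q_1q_{t+1}}.$$

Apply Lemma 2.2 to the segment $q_1,\dots,q_t$. Since $\varphi(q_1)=0$, we obtain

$$g(q_t)=\varphi(q_t)+g(q_1)\qquad(1\le t<r). \tag{6}$$

By (5) and (6), $\varphi$ increases by $g(q_1)$ from each level of $Q$ to the next. It vanishes on the first and last levels. Thus $g(q_1)=0$ and $\varphi=0$ on $Q$, and (6) gives $g(q_t)=0$ for all $t<r$.

This holds for every tooth. The coefficient of an outer edge is a value of $\varphi$, and that of an inner edge $q_tq_{t'}$ with $t<t'$ is $g(q_t)$. So $c=0$, which proves Claim 5.

Lemma 2.1 now completes the proof of the theorem. □

When $k=1$ and the vehicle can carry the total demand, the partition $S_1=N$ verifies Condition (T). Any node of $A$ can then serve as the depot. Theorem 3.1 thus also proves that all path and wheelbarrow inequalities induce facets of the TSP polytope, a result of Naddef and Rinaldi [11].

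## 4. Comb inequalities

A *comb* consists of a handle $W_0\subseteq V$ and an odd number $s\ge3$ of pairwise disjoint teeth $W_1,\dots,W_s$, each meeting both $W_0$ and its complement. It determines a configuration with $n_i=2$ and

$$B^i_1=W_i\setminus W_0,\qquad B^i_2=W_i\cap W_0,\qquad Z=W_0\setminus\bigcup_{i=1}^sW_i,\qquad A=V\setminus\bigcup_{i=0}^sW_i.$$

As observed in [4], facet results for such configurations carry over to combs.

**Corollary 4.1.** *If the depot lies outside the handle and all teeth of a comb, and the associated configuration satisfies Condition* (T), *then*

$$\sum_{i=0}^s x(E(W_i))\le\sum_{i=0}^s|W_i|-\frac{3s+1}{2} \tag{7}$$

*induces a facet of* CVRP.

**Proof.** Here $w_i=1$, $f_0=3s+1$, and $h$ is the indicator function of $W_0$. Hence $\sum_{u\in N}f_{v_0u}=\sum_{i=0}^s|W_i|$, and (4) shows that $\sigma x$ is the left-hand side of (7). By (2), inequalities (3) and (7) are equivalent on CVRP and induce the same face. Apply Theorem 3.1. □
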